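# When a slowly varying Markov chain stabilizes an unstable linear stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Konda and Tsitsiklis showed that a stable linear stochastic approximation tracks its equilibrium if the parameter of the driving Markov chain moves slowly compared with the step-size $\gamma_k$. We ask whether stability is necessary. It is not: an adapted parameter that is slow in their sense can keep an unstable iteration on its equilibrium forever. We determine the critical speed in every dimension, including the constant. In root mean square, the parameter must move by $\sqrt{\mu}\,\gamma_k^{3/2}$ per step, where $\mu$ is given by a Riccati inequality. Under a bound on every step, the threshold is $\kappa\,\gamma_k^{3/2}(2\log\sum_{l<k}\gamma_l)^{1/2}$, where $\kappa$ is the value of a deterministic game. With one unstable eigenvalue, both constants are explicit and $\kappa=\sqrt{\mu}/2$.

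*Keywords:* Stochastic approximation; Two time scales; Avoidance of traps; Differential games

## 0. Introduction

The analysis of stochastic approximation on two time scales treats the slow variable as frozen [4]. For linear iterations with Markov noise, this was justified by Konda and Tsitsiklis [12]: if the mean matrix is uniformly positive definite, the fast iterate tracks the equilibrium of the frozen iteration. Later tracking results cover nonlinear updates and finite-time bounds [10,11,15], and they too assume stable fast dynamics.

An unusual feature of [12] is that the slow variable need not follow any algorithm. It is an arbitrary adapted process, constrained only in speed, so it may react to the fast iterate. This suggests a converse question. Does tracking imply that the frozen iteration is stable, or can the equilibrium do the tracking by following the iterate?

The closest results concern the avoidance of unstable equilibria [1,2,5,16,17]. In particular, Raimond and Tarrès [17, Proposition 2.2.2] show, for martingale noise, that a repelling point is still avoided when each update has a predictable perturbation of order $\gamma_k^{1+\nu}$ with $\nu>1/2$. The exponent $3/2$ thus appears there in a sufficient condition. We show that it is the true boundary for a slowly varying parameter, and we find the critical constants. Our impossibility results allow saddles, controlled Markov noise, and parameters that do not converge. We know of no earlier determination of these thresholds.

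Section 1 gives an example, and Section 2 states the results. Section 3 outlines the argument, and Sections 4–6 contain the proofs.

## 1. Motivation

Let $Y_{k+1}\in\{-1,1\}$ have conditional mean $\frac12\sin\theta_k$. Consider the usual recursive estimate of this mean, with the sign of the correction reversed:

$$r_{k+1}=r_k+\gamma_k(r_k-Y_{k+1}).$$

Its equilibrium $\frac12\sin\theta$ is repelling for every $\theta$. Now let

$$\theta_{k+1}=\theta_k+\beta_k\,\mathrm{sgn}(4r_k-\theta_k),\qquad \gamma_k=k^{-3/4},\quad \beta_k=k^{-1}.$$

These are standard two-time-scale step-sizes, and all assumptions of [12] hold except positive definiteness. Nevertheless, if the recursion starts near the origin at a late time, it converges to the origin with high probability (Proposition 10). The wrong-signed estimator is then consistent.

The reason is that, in one unit of fast time, the noise displaces $r_k$ by only about $\sqrt{\gamma_k}$, while the parameter can displace the equilibrium by about $\beta_k/\gamma_k$. Our results make this comparison exact. If the parameter in this example is restricted only by

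$$|\theta_{k+1}-\theta_k|\le c\,\gamma_k^{3/2}\Big(\log\sum_{l<k}\gamma_l\Big)^{1/2},$$

then tracking can be achieved when $c>2$. When $c<2$, it has probability zero under every adapted rule.

## 2. Main results

Let $\{P_\theta:\theta\in\mathbb R^n\}$ be transition kernels on a Polish space $\mathbb Y$. For $k\ge k_0\ge1$ and $r_k\in\mathbb R^m$, consider

$$r_{k+1}=r_k+\gamma_k\big(h_{\theta_k}(Y_{k+1})-G_{\theta_k}(Y_{k+1})r_k\big),\qquad \theta_{k+1}=\theta_k+\beta_kH_{k+1}.\tag{1}$$

Write $\delta_k=\theta_{k+1}-\theta_k$ and $t_k=\sum_{l=1}^{k-1}\gamma_l$. A prime denotes transposition.

**Assumption 1.** $\gamma_k=\gamma_1k^{-\alpha}$ with $\gamma_1>0$ and $0<\alpha<1$. The $\beta_k$ are positive and deterministic.

**Assumption 2.** All processes are adapted to a filtration $\{\mathscr F_k\}$, and the law of $Y_{k+1}$ given $\mathscr F_k$ is $P_{\theta_k}(Y_k,\cdot)$.

Call a measurable family $f_\theta(y)$ *regular* if there exist $\bar f(\theta)$ and $\hat f_\theta(y)$ with
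$$\hat f_\theta=f_\theta-\bar f(\theta)+P_\theta\hat f_\theta,$$
such that $f,\bar f,\hat f$ are bounded and Lipschitz in $\theta$, uniformly in $y$.

**Assumption 3** (Poisson equation). The families $h$ and $G$ are regular.

**Assumption 4** (Slow variation). $\delta_k/\gamma_k\to0$, w.p.1.

**Assumption 5** (Hyperbolicity). The eigenvalues of $\bar G(\theta)$ are bounded away from the imaginary axis, uniformly in $\theta$. The equilibrium $\bar r(\theta)=\bar G(\theta)^{-1}\bar h(\theta)$ has a Lipschitz Jacobian $\nabla\bar r$.

Let $\hat g_\theta=\hat h_\theta-\hat G_\theta\bar r(\theta)$ and $v_\theta=P_\theta(\hat g_\theta\hat g_\theta')-(P_\theta\hat g_\theta)(P_\theta\hat g_\theta)'$.

**Assumption 6** (Excitation). The family $v$ is regular, and the asymptotic noise covariance $\bar v(\theta)$ is uniformly positive definite.

The thresholds depend only on the triple
$$S(\theta)=(A,B,\Sigma)=\big(-\bar G(\theta),\,-\nabla\bar r(\theta),\,\bar v(\theta)\big).$$
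Let $\mathcal S$ be the closure of the set of these triples, which is compact. For $S\in\mathcal S$ and symmetric $Q$, put $\mathcal R(Q)=A'Q+QA-QBB'Q$, and define

$$\mu(S)=\sup\{\operatorname{tr}(Q\Sigma):\mathcal R(Q)\succ0\}.$$

By hyperbolicity, some $Q$ has $A'Q+QA\succ0$, and its small positive multiples are feasible. Since $\mathcal R$ is concave, the supremum is unchanged if we only require $\mathcal R(Q)\succeq0$. Since the strict constraint is open, $\mu$ is lower semicontinuous.

The second constant comes from a game played, in consecutive rounds, on the system
$$\dot x=Ax+Bu+\Sigma^{1/2}w,\qquad x(0)=0.\tag{2}$$
In each round, an opponent announces a rational duration $T>0$ and a constant vector $w$, at cost $T|w|^2$. The total cost must stay below 1. The controller then chooses a measurable $u(\cdot)$ for that round, with $|u|\le\rho$. A strategy *wins* if the states at the ends of the rounds lie in a bounded set that does not depend on the opponent's play. Let $\kappa(S)$ be the infimum of the $\rho$ that admit a winning strategy, with $\inf\emptyset=\infty$.

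Write $S_k=(A_k,B_k,\Sigma_k)=S(\theta_k)$, and let $\mathcal L$ be the set of limit points of $\{S_k\}$. Define the tracking event and the normalized mean-square speed by
$$\mathcal T=\{r_k-\bar r(\theta_k)\to0\},\qquad U_k=\frac1{t_k}\sum_{l=k_0}^{k-1}\gamma_l\,\frac{|\delta_l|^2}{\gamma_l^3}.$$
An adapted rule for $\{H_k\}$, which may depend on $k_0$, *holds* $\theta^*$ if
$$\mathbf P\big(\theta_k\to\theta^*,\ r_k\to\bar r(\theta^*)\big)\to1\quad\text{as }k_0\to\infty,$$
uniformly over initial states with $|\theta_{k_0}-\theta^*|+|r_{k_0}-\bar r(\theta^*)|\le\sqrt{\gamma_{k_0}}$.

Assumptions 1–6 are in force throughout. All rules that we construct satisfy Assumption 4.

**Theorem 7.**

(a) *W.p.1 on $\mathcal T$, we have $\liminf_kU_k\ge\min_{S\in\mathcal L}\mu(S)$.*

(b) *Let $\mu(S(\theta^*))<q<\infty$ and $\beta_k=\gamma_k^{3/2}$. Then $\theta^*$ is held by a rule with $\sup_k\mathbf E|H_k|^d<\infty$ for all $d>0$ and $\limsup_kU_k\le q$, w.p.1.*

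**Theorem 8.** *Let $\ell_k=\beta_k/(\gamma_k^{3/2}\sqrt{2\log t_k})$.*

(a) *Suppose that $|H_k|\le1$ for all $k$ and $\ell=\limsup_k\ell_k<\infty$. Then, w.p.1 on $\mathcal T$, some $S\in\mathcal L$ has $\kappa(S)\le\ell$.*

(b) *If $\liminf_k\ell_k>\kappa(S(\theta^*))$, then $\theta^*$ is held by a rule with $|H_k|\le1$.*

Recall that $(A,B)$ is stabilizable if $A+BK$ is Hurwitz for some $K$.

**Proposition 9.** *Each of $\mu(S)$ and $\kappa(S)$ is zero exactly when $A$ is Hurwitz, and finite exactly when $(A,B)$ is stabilizable. If $A$ has just one eigenvalue $a$ in the right half-plane, counting multiplicity, with left eigenvector $p$, then*
$$\mu(S)=\frac{2a\,p'\Sigma p}{|B'p|^2},\qquad \kappa(S)=\tfrac12\sqrt{\mu(S)}.$$

Away from the critical exponent, a time-invariant normalized update is enough.

**Proposition 10.** *Let $(A,B,\Sigma)=S(\theta^*)$, and let $A+ABK$ be Hurwitz. Let $\beta_k=\beta_1k^{-b}$ with $\alpha<b<3\alpha/2$. Then $\theta^*$ is held by*
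$$H_{k+1}=\Psi_k/|\Psi_k|,\qquad \Psi_k=K\big(r_k-\bar r(\theta^*)\big)-(\theta_k-\theta^*),$$
*where $0/0=0$.*

Such a $K$ exists whenever $(A,B)$ is stabilizable, because $A+ABK$ is similar to $A+BKA$.

These results answer our question. Suppose that $\bar G(\theta)$ has an eigenvalue with negative real part for one, and hence every, $\theta$. Then $\min_{\mathcal S}\mu>0$. If $\beta_k=o(\gamma_k^{3/2})$ and $\sup_k\mathbf E|H_k|^2<\infty$, then $\mathbf EU_k\to0$. Fatou's lemma and Theorem 7(a) give $\mathbf P(\mathcal T)=0$, so stability is necessary for tracking. At $\beta_k=\gamma_k^{3/2}$, however, every stabilizable equilibrium can be held by a parameter that meets the slowness and moment conditions of [12].

In Section 1, we have $\mu(S(\theta))=8+6\tan^2\theta$. The least value of $\kappa$ is therefore $\sqrt2$, which gives the threshold $c=2$.

Compared with [12], we replace positive definiteness by hyperbolicity and weaken the slowness condition. We assume bounded, nondegenerate noise, smoother dependence on $\theta$, and power-law step-sizes, and we omit the separate martingale term. Theorem 8 does not decide the case of equality.

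Both constants have antecedents in control. The number $\mu$ is the classical minimum power needed to stabilize a noisy time-invariant linear system; see [19] for the Riccati inequality and [6] for stabilization under power constraints. Differential games describe controlled small-noise exit probabilities in [8,9]. The invariance property in Lemma 18 is a form of the stable sets of [13], and the rule in Proposition 10 is a sliding-mode controller [18]. The contribution here is that $\mu$ and $\kappa$ are the exact infinite-horizon thresholds for (1), over all adapted parameters.

## 3. Overview of the proofs

After rescaling, the tracking error behaves like the state of (2), with the velocity of $\theta_k$ as the control. Theorem 7 then follows from an energy balance. For Theorem 8(a), we classify the limit points of a tracking sample path by how often they are visited, and read off a winning strategy. For Theorem 8(b), a strategy designed for one finite noise budget must be made to work forever. We achieve this by averaging copies of it started at staggered times.

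The reduction uses the Poisson equation as in [3,12]. Let $e_k=r_k-\bar r(\theta_k)$, and define the bounded martingale differences
$$M_{k+1}=\hat g_{\theta_k}(Y_{k+1})-P_{\theta_k}\hat g_{\theta_k}(Y_k),\qquad M^G_{k+1}=\hat G_{\theta_k}(Y_{k+1})-P_{\theta_k}\hat G_{\theta_k}(Y_k).$$
With $\chi(\theta,e,y)=P_\theta\hat g_\theta(y)-P_\theta\hat G_\theta(y)e$, put
$$z_k=e_k+\gamma_k\chi(\theta_k,e_k,Y_k),\qquad x_k=\frac{z_k}{s_k},\qquad u_k=\frac{\delta_k}{\gamma_ks_k}.$$
The scale is $s_k=\sqrt{\gamma_k}$ in Section 4 and $s_k=\sqrt{2\gamma_k\log t_k}$ in Section 5. By discarding initial terms, we may take $k_0$ large. The constants $C$ may change from line to line.

**Lemma 11.** *Whenever $|e_k|\le1$ and $|\delta_k|\le\gamma_k$, we have, with deterministic error bounds,*
$$x_{k+1}-x_k=\gamma_k(A_kx_k+B_ku_k)+\frac{\gamma_k}{s_k}\big(M_{k+1}-M^G_{k+1}e_k\big)+o(\gamma_k)(1+|x_k|),\tag{3}$$
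$$x_{k+1}-x_k=\frac{\gamma_k}{s_k}\Big(M_{k+1}+O\big(|e_k|+|\delta_k|/\gamma_k+\gamma_k\big)\Big).\tag{4}$$

**Proof.** By Assumption 3, the update direction of $r_k$ equals
$$A_ke_k+M_{k+1}-M^G_{k+1}e_k+\chi(\theta_k,e_k,Y_k)-\chi(\theta_k,e_k,Y_{k+1}).$$
Also, $\bar r(\theta_{k+1})-\bar r(\theta_k)=-B_k\delta_k+O(\gamma_k^2)$. The increments of $\theta_k$ and $e_k$ are $O(\gamma_k)$, and $\gamma_k-\gamma_{k+1}=O(\gamma_k^2)$. Hence
$$z_{k+1}-z_k=\gamma_kA_kz_k+B_k\delta_k+\gamma_k\big(M_{k+1}-M^G_{k+1}e_k\big)+O(\gamma_k^2).$$
Both claims follow, since $s_k/s_{k+1}=1+O(1/k)$ and $1/k=o(\gamma_k)$. □

To hold $\theta^*$, we must also control $\theta_k$ itself. With $(A,B,\Sigma)=S(\theta^*)$, let
$$X_k=\begin{pmatrix}x_k\\(\theta_k-\theta^*)/s_k\end{pmatrix},\quad \tilde A=\begin{pmatrix}A&0\\0&0\end{pmatrix},\quad \tilde B=\begin{pmatrix}B\\I\end{pmatrix},\quad J=\begin{pmatrix}I\\0\end{pmatrix}.$$
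We have $|(A_k-A)x_k|\le C|\theta_k-\theta^*||X_k|$ and $|(B_k-B)u_k|\le C|X_k||\delta_k|/\gamma_k$. Thus, when $e_k$, $\theta_k-\theta^*$ and $\delta_k/\gamma_k$ are all $o(1)$,
$$X_{k+1}-X_k=\gamma_k(\tilde AX_k+\tilde Bu_k)+\frac{\gamma_k}{s_k}J\big(M_{k+1}-M^G_{k+1}e_k\big)+o(\gamma_k)(1+|X_k|).\tag{5}$$
As in (4), this increment also equals $(\gamma_k/s_k)(JM_{k+1}+o(1))$.

If $(A,B)$ is stabilizable, so is $(\tilde A,\tilde B)$, by the Hautus test. Indeed, since $A$ is invertible, each left eigenvector of $\tilde A$ is either $(p,0)$, with $p$ a left eigenvector of $A$, or of the form $(0,p)$.

**Lemma 12.** *Let $\{\Gamma_l\}$ be uniformly bounded adapted matrices. Then*
$$\sum_{l=i}^{k-1}\gamma_l\operatorname{tr}\big(\Gamma_l(v_{\theta_l}(Y_l)-\Sigma_l)\big)$$
*is a martingale with increments $O(\gamma_l)$, plus a remainder of order $\gamma_i+\sum_{l=i}^{k-1}\gamma_l(|\delta_l|+|\Gamma_{l+1}-\Gamma_l|)$. The same holds with $M_{l+1}M_{l+1}'$ in place of $v_{\theta_l}(Y_l)$.*

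**Proof.** Write
$$v_{\theta_l}(Y_l)-\Sigma_l=\big[\hat v_{\theta_l}(Y_{l+1})-P_{\theta_l}\hat v_{\theta_l}(Y_l)\big]+\big[\hat v_{\theta_l}(Y_l)-\hat v_{\theta_{l+1}}(Y_{l+1})\big]+O(|\delta_l|),$$
and sum the second bracket by parts. For the last claim, use $\mathbf E[M_{l+1}M_{l+1}'\mid\mathscr F_l]=v_{\theta_l}(Y_l)$. □

## 4. Proof of Theorem 7 and Proposition 10

Here $s_k=\sqrt{\gamma_k}$, so that $t_kU_k=\sum_{l<k}\gamma_l|u_l|^2$. Let $\Lambda_k=\sum_{l<k}\gamma_l|x_l|^2$, with sums starting at $k_0$.

**Lemma 13.** *Let $Q(\cdot)$ be a Lipschitz symmetric matrix function on $\mathcal S$, and let $Q_k=Q(S_k)$. W.p.1 on $\mathcal T$,*
$$x_k'Q_kx_k=\sum_{l<k}\gamma_l\Big(2x_l'Q_l(A_lx_l+B_lu_l)+\operatorname{tr}(Q_l\Sigma_l)\Big)+o(t_k+\Lambda_k).$$
*On $\mathcal T\cap\{\theta_k\to\theta^*\}$, the same holds for a constant quadratic form in $X_k$, with $X_l,\tilde A,\tilde B,J\Sigma J'$ replacing $x_l,A_l,B_l,\Sigma_l$ throughout.*

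**Proof.** With $d_l=x_{l+1}-x_l$, the increment of the quadratic form is
$$2x_l'Q_ld_l+d_l'Q_ld_l+x_{l+1}'(Q_{l+1}-Q_l)x_{l+1}.$$
Substitute (3) in the first term. This gives the stated drift, an error $o(\gamma_l)(1+|x_l|^2)$, and a martingale increment. The martingale has predictable quadratic variation $O(1+\Lambda_k)$, so it is $o(t_k+\Lambda_k)$ by the martingale strong law.

By (4), the second term is $\gamma_l(M_{l+1}'Q_lM_{l+1}+o(1))$. Lemma 12 and the strong law show that its sum is $\sum_{l<k}\gamma_l\operatorname{tr}(Q_l\Sigma_l)+o(t_k)$. The third term is $o(\gamma_l)(1+|x_l|^2)$, by Assumption 4. For $X_k$, use (5) in the same way. □

**Proof of Theorem 7(a).** Fix $q>0$ and a compact set $\mathcal K\subset\{S\in\mathcal S:\mu(S)>q\}$. Each point of $\mathcal K$ has a neighborhood on which a single $Q$ satisfies $\mathcal R(Q)\succ0$ and $\operatorname{tr}(Q\Sigma)>q$. These conditions are convex in $Q$. A Lipschitz partition of unity therefore gives a Lipschitz $Q(\cdot)$ on $\mathcal S$, and $c>0$, such that $\mathcal R(Q)\succeq2cI$ and $\operatorname{tr}(Q\Sigma)\ge q$ on $\mathcal K$. There,
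$$2x'Q(Ax+Bu)=x'\mathcal R(Q)x+|u+B'Qx|^2-|u|^2\ge2c|x|^2-|u|^2.$$

Suppose that $\mathcal T$ occurs and that $S_k\in\mathcal K$ eventually. For $0<\varepsilon<q/2$ and all large $k$, Lemma 13 gives
$$C|x_k|^2\ge c\Lambda_k+(q-\varepsilon)t_k-t_kU_k.\tag{6}$$
Assume that $U_j\le q-2\varepsilon$ for arbitrarily large $j$. Choose $\lambda<1$ with $\lambda(q-\varepsilon)>q-2\varepsilon$. Since $t_kU_k$ is non-decreasing, (6) yields $C|x_k|^2\ge c(1+\Lambda_k)$ whenever $\lambda t_j\le t_k\le t_j$ and $j$ is large. On this range,
$$1+\Lambda_{k+1}\ge(1+c\gamma_k/C)(1+\Lambda_k),$$
so $\Lambda_j$ is exponentially large in $t_j$. But $\Lambda_j=\sum_{l<j}|z_l|^2=O(j)$, which is polynomial in $t_j$. Hence $\liminf_kU_k\ge q$.

Apply this for all rational $q>0$ and all sets $\mathcal K=\{S\in\mathcal S:\operatorname{dist}(S,\{\mu\le q\})\ge1/i\}$. The set $\{\mu\le q\}$ is closed. So if $\min_{\mathcal L}\mu>q$, then $S_k$ eventually stays in one of these sets. □

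The next lemma serves for both constructions in this section.

**Lemma 14.** *Let $\Pi\succ0$, $c>0$ and $0<\nu<1/2$. Let $\tau$ be the first $k$ with $|X_k|>\gamma_k^{-\nu}$. Suppose that, for $k<\tau$, a rule satisfies $\delta_k=o(\gamma_k)$ and*
$$2X_k'\Pi(\tilde AX_k+\tilde Bu_k)\le-c|X_k|^2+C,$$
*with deterministic bounds independent of $k_0$. Then the rule holds $\theta^*$. Moreover, for each $d$ and all large $k_0$, $\sup_k\mathbf E[|X_k|^d\,1\{\tau\ge k\}]\le C_d$.*

**Proof.** Let $V_k=1+X_k'\Pi X_k$. The allowed initial states have $V_{k_0}\le C$. Before $\tau$, both $e_k$ and $\theta_k-\theta^*$ are $O(\gamma_k^{1/2-\nu})$, so (5) applies. For some $c_1>0$, it gives
$$\mathbf E[V_{k+1}-V_k\mid\mathscr F_k]\le\gamma_k(C-c_1V_k),\qquad |V_{k+1}-V_k|\le C\sqrt{\gamma_kV_k}.$$
For $d\ge2$, Taylor's formula then yields, on $\{k<\tau\}$,
$$\mathbf E[V_{k+1}^d\mid\mathscr F_k]\le(1-dc_1\gamma_k)V_k^d+C_d\gamma_kV_k^{d-1}\le(1-c_1\gamma_k)V_k^d+C_d'\gamma_k.$$
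The moment bound follows by induction. Hence $\mathbf P(\tau<\infty)\le C_d\sum_{k\ge k_0}\gamma_k^{\nu d}$, which tends to zero as $k_0\to\infty$ if $d$ is large. On $\{\tau=\infty\}$, the iterates converge as required. □

**Proof of Theorem 7(b).** By Proposition 9, $(\tilde A,\tilde B)$ is stabilizable. By linear-quadratic theory [14], for each $\varepsilon>0$ the equation
$$\tilde A'\Pi+\Pi\tilde A-\Pi\tilde B\tilde B'\Pi+\varepsilon I=0$$
has a solution $\Pi_\varepsilon\succ0$, the optimal cost matrix for $\int(\varepsilon|X|^2+|u|^2)\,dt$. As $\varepsilon\downarrow0$, it decreases to a solution $\Pi_0$ of the equation with $\varepsilon=0$.

If $\tilde AX=0$, that equation gives first $\tilde B'\Pi_0X=0$ and then $\tilde A'\Pi_0X=0$. Stabilizability forces $\Pi_0X=0$. Thus $\Pi_0=\operatorname{diag}(Q_0,0)$ with $\mathcal R(Q_0)=0$, and so $\operatorname{tr}(Q_0\Sigma)\le\mu(S(\theta^*))$. Fix $\varepsilon$ with $\operatorname{tr}(\Pi_\varepsilon J\Sigma J')<q$.

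Take $\nu=1/4$. Set $H_{k+1}=u_k=-\tilde B'\Pi_\varepsilon X_k$ for $k<\tau$, and $H_{k+1}=0$ afterwards. Before $\tau$,
$$2X_k'\Pi_\varepsilon(\tilde AX_k+\tilde Bu_k)=-|u_k|^2-\varepsilon|X_k|^2.$$
By Lemma 14, the rule holds $\theta^*$ and has bounded moments. On $\{\tau=\infty\}$, Lemma 13 and $X_k'\Pi_\varepsilon X_k\ge0$ give $\limsup_kU_k\le q$. On $\{\tau<\infty\}$, we have $U_k\to0$. □

**Proof of Proposition 10.** For $X=(x,\vartheta)$, use the coordinates $y=x-B\vartheta$ and $\psi=Ky-\vartheta$. Along $\dot X=\tilde AX+\tilde Bu$,
$$\dot y=(A+ABK)y-AB\psi,\qquad \dot\psi=KAx-u.$$
For a suitable Lyapunov matrix $\Pi_1\succ0$ of $A+ABK$, the form $X'\Pi X=y'\Pi_1y+|\psi|^2$ therefore satisfies
$$2X'\Pi(\tilde AX+\tilde Bu)\le-|y|^2+C|\psi|^2-2\psi'u.$$
Put $\rho_k=\beta_k\gamma_k^{-3/2}$. Taylor expansion of $\bar r$ gives $\Psi_k/s_k=\psi_k+O(\sqrt{\gamma_k}(1+|X_k|^2))$. Since $\rho_k\sqrt{\gamma_k}\to0$,
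$$\psi_k'u_k\ge\rho_k|\psi_k|-o(1)(1+|X_k|^2).$$
Choose $\nu\in(0,1/2)$ with $\gamma_k^{-\nu}=o(\rho_k)$, which is possible because $b<3\alpha/2$. Before $\tau$, we then have $2\rho_k|\psi_k|\ge(C+1)|\psi_k|^2$, and Lemma 14 applies. □

## 5. Proof of Theorem 8

Now $s_k=\sqrt{2\gamma_k\log t_k}$, so $u_k=\ell_kH_{k+1}$. In both parts of the proof, $|u_k|$ has a deterministic bound. Let
$$W_{l+1}=\frac{\gamma_l}{s_l}M_{l+1},\qquad L_i=\log t_i,\qquad i(T)=\min\{k:t_k\ge t_i+T\}.$$
If $\xi_{l+1}$ are $\mathbb R^m$-valued martingale differences with $|\xi_{l+1}|\le c\gamma_l/s_l$, the maximal Azuma inequality gives
$$\mathbf P\Big(\max_{i\le k\le i(T)}\Big|\sum_{l=i}^{k-1}\xi_{l+1}\Big|>C_0c\sqrt T\Big)\le i^{-2}\tag{7}$$
for large $i$. Here $C_0$ depends only on $m$ and $\alpha$. We also need a sharp estimate.

**Lemma 15.** *Fix $T>0$. Let $\varphi_l$, $i\le l<i(T)$, be $\mathscr F_i$-measurable vectors whose size and total variation are bounded by a fixed constant. Then, with a deterministic and uniform error,*
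$$\frac1{L_i}\log\mathbf E\Big[\exp\Big(2L_i\sum_l\varphi_l'W_{l+1}\Big)\Bigm|\mathscr F_i\Big]=\sum_l\gamma_l\varphi_l'\Sigma_i\varphi_l+o(1).$$

**Proof.** The $l$th term of the exponent is $O(\sqrt{\gamma_lL_i})=o(1)$. Its log moment generating function given $\mathscr F_l$ is therefore $L_i\gamma_l(\varphi_l'v_{\theta_l}(Y_l)\varphi_l+o(1))$. Hence the exponential equals $Z\exp(L_i(D+o(1)))$, where
$$D=\sum_l\gamma_l\varphi_l'v_{\theta_l}(Y_l)\varphi_l$$
is bounded, $Z\ge0$, and $\mathbf E[Z\mid\mathscr F_i]=1$. The same factorization for $2\varphi_l$ shows that $\mathbf E[Z^2\mid\mathscr F_i]\le t_i^C$.

On this interval, $\Sigma_l-\Sigma_i=O(s_i)$. Fix $\varepsilon>0$. By Lemma 12 and Azuma's inequality, $D$ differs from $\sum_l\gamma_l\varphi_l'\Sigma_i\varphi_l$ by more than $\varepsilon$ with conditional probability at most $2e^{-c_\varepsilon/\gamma_i}$, for large $i$. By Cauchy–Schwarz, the conditional expectation of $Z$ on this event is smaller than every power of $1/t_i$. The claim follows. □

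We combine this with the Gärtner–Ellis theorem [7, Theorem 2.3.6], in the following form. Suppose that $L_i\to\infty$, $\Gamma\succ0$, and
$$L_i^{-1}\log\mathbf E\exp(2L_ip'\zeta_i)\to p'\Gamma p\quad\text{for all }p.$$
Then $\zeta_i$ satisfies the large deviation principle with speed $L_i$ and rate function $\zeta'\Gamma^{-1}\zeta$. By convexity, rational $p$ suffice, so the theorem can be applied to conditional laws outside a single null set.

### 5.1. Necessity

**Lemma 16.** *Under the hypotheses of Theorem 8(a), w.p.1 on $\mathcal T$, the sequence $\{x_i\}$ is bounded. Moreover, for each rational $T>0$,*
$$x_{i(T)}=e^{A_iT}x_i+\int_0^Te^{A_i(T-t)}B_iu^i(t)\,dt+\zeta_i^T+o(1+|x_i|),\tag{8}$$
*where $|u^i(\cdot)|\le\ell$ and $\zeta_i^T=\sum_{l=i}^{i(T)-1}e^{A_i(T+t_i-t_l)}W_{l+1}$.*

**Proof.** By (7) and Borel–Cantelli, the partial sums of $W_{l+1}$ on $[i,i(T)]$ are bounded uniformly in $i$. Summation by parts gives $\zeta_i^T=O(1)$.

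Apply (7) also to $(\gamma_l/s_l)M^G_{l+1}e_l1\{|e_l|\le1/j\}$, for every $j$. On $\mathcal T$, it follows that the partial sums of the multiplicative noise on these intervals tend to zero. Gronwall's inequality in (3) gives $|x_l|\le C(1+|x_i|)$ for $i\le l\le i(T)$. Since $S_l-S_i\to0$ uniformly there, variation of constants gives (8). The function $u^i$ is the piecewise constant interpolation of the $u_l$, projected onto the ball of radius $\ell$.

On a compact set of hyperbolic matrices, the stable and unstable projections are bounded and their exponential estimates are uniform. Hence there is a rational $T$ with
$$\max\big(|e^{AT}x|,|e^{-AT}x|\big)\ge4|x|$$
for all $x$ and all triples in $\mathcal S$. Let $i_0=k_0$, $i_{j+1}=i_j(T)$ and $a_j=|x_{i_j}|$. Applying (8) on the two intervals adjacent to $i_j$ gives, for large $j$,
$$3a_j\le\max(a_{j-1},a_{j+1})+C.$$
If $\{a_j\}$ were unbounded, some large $j$ would have $a_j\ge\max(a_{j-1},C)$. Then $a_{j+1}\ge2a_j$, and this doubling would continue by induction. But on $\mathcal T$ we have $a_j=O(1/s_{i_j})$, which grows at most polynomially in $j$. Thus $\{a_j\}$, and hence $\{x_i\}$, is bounded. □

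We need a conditional Borel–Cantelli lemma for overlapping intervals.

**Lemma 17.** *Let $\eta_i\in[0,1]$ be $\mathscr F_{i(T)}$-measurable. W.p.1, if $\sum_i\gamma_i\mathbf E[\eta_i\mid\mathscr F_i]=\infty$, then $\sum_i\gamma_i\eta_i=\infty$.*

**Proof.** We may assume that $\gamma_i\le T$ for all $i\ge k_0$. For $t\in[0,2T)$ and $j\ge0$, define $i_j$ by $t_{i_j}\le t_{k_0}+t+2Tj<t_{i_j+1}$. Then $i_{j+1}\ge i_j(T)$.

Since $e^{-\eta}\le1-\eta/2$ on $[0,1]$, the exponentials of the partial sums of $\frac12\mathbf E[\eta_{i_j}\mid\mathscr F_{i_j}]-\eta_{i_j}$ form a supermartingale. The supremum $Z(t)\ge0$ of these sums therefore satisfies $\mathbf P(Z(t)>y)\le e^{-y}$. Integrating over $t$ gives
$$\tfrac12\sum_i\gamma_i\mathbf E[\eta_i\mid\mathscr F_i]\le\sum_i\gamma_i\eta_i+\int_0^{2T}Z(t)\,dt,$$
and the integral has finite expectation. □

Fix a sample path and $c\in[0,1)$. Call $(S,x)$ *$c$-frequent* if
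$$\sum_i\gamma_i\,t_i^{c'-1}\,1\{(S_i,x_i)\in O\}=\infty\tag{9}$$
for every neighborhood $O$ of $(S,x)$ and every $c'>c$. The next lemma shows that $c$ behaves like the cost already spent by the opponent.

**Lemma 18.** *W.p.1 on $\mathcal T$, the following holds. Let $(S,x)$ be $c$-frequent, let $T>0$ be rational, and let $w$ satisfy $c_1:=c+T|w|^2<1$. Then some control with $|u|\le\ell$ steers the equation in (2) from $x$, in time $T$, to a point $x^+$ such that $(S,x^+)$ is $c_1$-frequent.*

**Proof.** Discard the null sets of Lemmas 15 and 16. Discard also those of Lemma 17 for the countably many sequences
$$\eta_i=t_i^{c'-1}1\{(S_i,x_i)\in O,\ \zeta_i^T\in O'\},$$
where $T$ and $c'<1$ are rational, and $O,O'$ belong to countable bases of open sets.

Put
$$\zeta=\int_0^Te^{At}\Sigma^{1/2}w\,dt,\qquad \Gamma=\int_0^Te^{At}\Sigma e^{A't}dt.$$
By Cauchy–Schwarz, $\zeta'\Gamma^{-1}\zeta\le T|w|^2$. Along any subsequence with $S_i\to S$, Lemma 15 shows that the conditional laws of $\zeta_i^T$ satisfy the large deviation principle with this $\Gamma$.

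Fix a rational $c'\in(c_1,1)$ and a basic set $O'\ni\zeta$, and let $\varepsilon=(c'-c_1)/2$. For every sufficiently small $O\ni(S,x)$, we have
$$\mathbf P(\zeta_i^T\in O'\mid\mathscr F_i)\ge t_i^{-T|w|^2-\varepsilon}$$
for all large $i$ with $(S_i,x_i)\in O$. Otherwise, a subsequence with $S_i\to S$ would violate the large deviation lower bound. At these indices, $\mathbf E[\eta_i\mid\mathscr F_i]\ge t_i^{c+\varepsilon-1}$. By (9) and Lemma 17, $\sum_i\gamma_i\eta_i=\infty$.

Let $\mathcal X$ be the compact set of points reachable from $x$ in this round with $|u|\le\ell$. Take any neighborhood of $\{S\}\times\mathcal X$. By (8), if $O$ and $O'$ are small enough, it contains $(S_{i(T)},x_{i(T)})$ for all large $i$ with $\eta_i>0$. The map $i\mapsto i(T)$ is injective, because the step-sizes decrease, and it changes the weights in (9) by a factor tending to one. So the sum in (9) diverges for every neighborhood of $\{S\}\times\mathcal X$ and every $c'>c_1$.

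If no point of $\{S\}\times\mathcal X$ were $c_1$-frequent, a finite subcover would give a neighborhood and a $c'>c_1$ for which the sum converges. This is a contradiction. □

**Proof of Theorem 8(a).** The sequence $(S_i,x_i)$ is bounded and $\sum_i\gamma_i/t_i=\infty$. By compactness, there is a $0$-frequent point $(S,x^0)$, and $S\in\mathcal L$.

Starting from $x^0$, let the controller answer each round as in Lemma 18, and call the resulting control $u[w]$. Every round ends at a limit point of $\{x_i\}$, hence in a fixed bounded set. By linearity, the strategy
$$\tfrac12\big(u[w]-u[-w]\big)\tag{10}$$
wins from the origin, with speed at most $\ell$. Thus $\kappa(S)\le\ell$. □

### 5.2. Sufficiency

Let $(A,B,\Sigma)=S(\theta^*)$, and choose $\kappa(S(\theta^*))<\rho<\rho_1<\liminf_k\ell_k$. Scaling a winning strategy gives constants $\mathcal E>1$ and $R\ge1$, and a strategy of speed $\rho$ that keeps $|x|\le R$ at the ends of rounds while the total cost is below $\mathcal E$. By (10), we may assume that it uses $u=0$ until the first nonzero $w$.

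By Proposition 9, there is a $\tilde K$ with $F=\tilde A+\tilde B\tilde K$ Hurwitz. Fix $\varepsilon>0$ with $|\tilde K|\varepsilon\le\rho_1-\rho$. For a small rational $\eta>0$, to be chosen later, set
$$\Delta=\eta^2,\qquad N=\lceil R/\eta^3\rceil,\qquad T=\rho N\mathcal E/\eta^3,\qquad N_1=N+\lceil T/\Delta\rceil+1.$$

*The reference trajectory.* Let $t_k^\circ=t_k-t_{k_0}$, and let $k_j$ be the first $k$ with $t_k^\circ\ge j\Delta$. For $j\ge1$, put
$$\omega_j=\sum_{l=k_{j-1}}^{k_j-1}W_{l+1}.$$
Obtain $w_j$ by rounding each coordinate of $\Sigma^{-1/2}\omega_j/\Delta$ toward zero, to a multiple of $\eta$. Set $w_j=0$ for $j\le0$, and $w(t)=w_j$ on $[j\Delta,(j+1)\Delta)$.

At each time $j\Delta$, $j\in\mathbb Z$, start a copy of the game at the origin. Play it for $N$ rounds of length $\Delta$ against $w_j,\dots,w_{j+N-1}$. A move that would bring the cost of a copy to $\mathcal E$ or more is replaced, in that copy, by zero. Let $\hat x(t)$ and $\hat u(t)$ be the average state and control of the $N$ running copies. Define
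$$\hat\vartheta(t)=\int_{t-T}^t\Big(1-\frac{t-s}{T}\Big)\hat u(s)\,ds,\qquad \hat X=(\hat x,\hat\vartheta).$$
Then $|\hat u|\le\rho$, $\hat X(0)=0$, and $\hat X$ has a deterministic bound.

*The rule.* Let $D_k=X_k-\hat X(t_k^\circ)$, and let $\tau$ be the first $k$ with $|D_k|>\varepsilon$. Set
$$u_k=\frac1{\gamma_k}\int_{t_k^\circ}^{t_{k+1}^\circ}\hat u(t)\,dt+\tilde KD_k\qquad(k<\tau),$$
and $u_k=0$ afterwards. This uses only $\mathscr F_k$ and $Y_{k+1}$, so $H_{k+1}=u_k/\ell_k$ is adapted. For large $k_0$ we have $|u_k|\le\rho_1\le\ell_k$, so $|H_{k+1}|\le1$. Also, $\sup_k|\theta_k-\theta^*|=O(s_{k_0})$ on every sample path.

*The good event.* For fixed $\eta$, the following hold simultaneously with probability tending to one as $k_0\to\infty$. Here and below, $C$ does not depend on $\eta$.

1. For every $j\ge0$, $\ \sum_{i=j+1}^{j+N_1}\omega_i'\Sigma^{-1}\omega_i/\Delta<\mathcal E$.
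2. On every interval $[i,i(2\Delta)]$, the partial sums of $W_{l+1}$ have norm at most $C\eta$.
3. On every interval $[i,i(1)]$, the partial sums of $(\gamma_l/s_l)M^G_{l+1}e_l1\{|e_l|\le\eta\}$ have norm at most $C\eta$.

Properties 2 and 3 follow from (7). For property 1, apply Lemma 15 with piecewise constant $\varphi_l$. Since $\Sigma_{k_j}\to\Sigma$ uniformly in $j$ as $k_0\to\infty$, the vector $(\omega_{j+1},\dots,\omega_{j+N_1})$ has rate function $\sum_i\omega_i'\Sigma^{-1}\omega_i/\Delta$. This holds along any sequence of indices $j$ and allowed initial states. For large $k_0$, the $j$th inequality therefore fails with probability at most $t_{k_j}^{-(1+\mathcal E)/2}$, for every $j$. The sum of these bounds tends to zero, because $t_{k_j}\ge t_{k_0}+j\Delta$ and $\mathcal E>1$.

*The error on the good event.* By property 1, no move is replaced. Thus $\hat x$ solves the equation in (2) with inputs $\hat u$ and $w$, except for a jump whenever a copy expires. Each jump has size at most $R/N\le\eta\Delta$.

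A nonzero $w_j$ costs at least $\eta^4$, so any $N_1$ consecutive moves include at most $\mathcal E/\eta^4$ nonzero ones. Moreover, $\hat u$ vanishes unless one of the last $N$ moves is nonzero. Hence
$$\Big|\frac{d\hat\vartheta}{dt}-\hat u(t)\Big|=\frac1T\Big|\int_{t-T}^t\hat u(s)\,ds\Big|\le\frac{\rho N\Delta\mathcal E}{T\eta^4}=\eta.\tag{11}$$

Before $\tau$, $X_k$ is bounded, so (5) applies and $|e_k|\le\eta$ for large $k_0$. Subtracting the equation for $\hat X$ gives
$$D_{k+1}=(I+\gamma_kF)D_k+f_k.$$
We claim that the sum of the $f_k$ over any consecutive indices before $\tau$, of total step-size at most one, has norm at most $C\eta$. There are four contributions.

- The first is the difference between $\sum W_{k+1}$ and $\int\Sigma^{1/2}w\,dt$. We have $|\omega_j-\Delta\Sigma^{1/2}w_j|\le C\eta\Delta$, so matched rounds contribute at most $C\eta$ in total. The endpoints and the delay of one round leave at most four unmatched pieces, each at most $C\eta$ by property 2.
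- The multiplicative noise contributes at most $C\eta$, by property 3.
- The jumps of $\hat x$ and the defect (11) contribute at most $C\eta$.
- The remainder in (5) and the Riemann-sum error for $\int\tilde A\hat X\,dt$ tend to zero as $k_0\to\infty$, for fixed $\eta$.

This proves the claim. Since $F$ is Hurwitz, the products $\prod_{l=i}^{k-1}(I+\gamma_lF)$ decay exponentially in $t_k-t_i$. Summation by parts on successive unit intervals now gives
$$|D_k|\le C(|D_{k_0}|+\eta),\qquad k\le\tau.$$
Choose $\eta$ with $C\eta<\varepsilon/2$. The allowed initial states have $D_{k_0}=O((\log t_{k_0})^{-1/2})$, so $\tau=\infty$ on the good event when $k_0$ is large. Then $X_k$ is bounded, and both $e_k$ and $\theta_k-\theta^*$ are $O(s_k)$. This proves Theorem 8(b). □

## 6. Proof of Proposition 9

This section uses none of the preceding proofs.

*Lower bounds.* Let $p\ne0$ be a complex vector with $p^*A=\lambda p^*$ and $a=\operatorname{Re}\lambda>0$. The Hermitian matrix $Q=c\,pp^*$ satisfies $\mathcal R(Q)=(2a-c|B'p|^2)Q$. This is positive semidefinite if $c\ge0$ and $c|B'p|^2\le2a$. By conjugation and concavity, $\mathcal R(\operatorname{Re}Q)\succeq0$ as well. Hence
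$$\mu\ge\frac{2a\,p^*\Sigma p}{|B'p|^2}.\tag{12}$$

In the game, let the opponent play finitely many rounds, followed by unit rounds with $w=0$. Under a winning strategy, $e^{-\lambda t}p^*x(t)\to0$ along the ends of rounds. Therefore
$$\Big|\int_0^\infty e^{-\lambda t}p^*\Sigma^{1/2}w(t)\,dt\Big|\le\frac{\rho|B'p|}{a}.\tag{13}$$
The left side is positive for some admissible $w$. So both constants are positive when $A$ is not Hurwitz. If $(A,B)$ is not stabilizable, we can choose $p$ with $B'p=0$, and both are infinite.

*Upper bounds.* Let $A+BK$ be Hurwitz. The feedback $u=Kx$ keeps $x$ and $u$ uniformly bounded against all $w$ of cost below 1, so $\kappa<\infty$. If $\mathcal R(Q)\succeq0$, then along $\dot x=(A+BK)x$ we have $\frac{d}{dt}x'Qx\ge-|Kx|^2$. Thus
$$x(0)'Qx(0)\le\int_0^\infty|Kx(t)|^2dt,\tag{14}$$
and $\mu<\infty$. When $A$ is Hurwitz, taking $K=0$ shows that both constants vanish.

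*One unstable eigenvalue.* Here $\lambda=a$ and $p$ is real. We may assume that $B'p\ne0$. Let $Q_0=2a\,pp'/|B'p|^2$ and $K=-B'Q_0$. The matrix $A+BK$ agrees with $A$ on the stable subspace $\{p'x=0\}$, and $p'(A+BK)=-ap'$. It is therefore Hurwitz, and the right side of (14) equals $x(0)'Q_0x(0)$. So (12) is an equality.

Let $\sigma^2=p'\Sigma p$. Step functions with rational breakpoints are dense in $L^2$, so the supremum of the left side of (13) is $\sigma/\sqrt{2a}$. This gives
$$\kappa\ge\rho_0:=\frac{\sigma\sqrt{a/2}}{|B'p|}=\tfrac12\sqrt\mu.$$

Conversely, let the controller push $y=p'x$ toward zero at speed $\rho_0$. At $y=0$, it cancels the effect of $w$ on $y$ if it can, and otherwise opposes it at full speed. At time $t$ after the start of an excursion of $y$ from zero, Cauchy–Schwarz gives
$$|y|\le e^{at}\Big(\frac{\sigma}{\sqrt{2a}}-\frac{\rho_0|B'p|}{a}\big(1-e^{-at}\big)\Big)=\frac{\sigma}{\sqrt{2a}}.$$
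The stable component of $x$ is bounded too, since $u$ is bounded and $w$ has cost below 1. The strategy wins, and $\kappa=\rho_0$. □

## References

[1] A. Barakat, P. Bianchi, W. Hachem, S. Schechtman, Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance, arXiv:2012.04002.

[2] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, Berlin, 1999, pp. 1–68.

[3] A. Benveniste, M. Métivier, P. Priouret, Adaptive Algorithms and Stochastic Approximations, Springer, Berlin, 1990.

[4] V.S. Borkar, Stochastic approximation with two time scales, Systems Control Lett. 29 (1997) 291–294.

[5] O. Brandière, M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996) 395–427.

[6] J.H. Braslavsky, R.H. Middleton, J.S. Freudenberg, Feedback stabilization over signal-to-noise ratio constrained channels, IEEE Trans. Automat. Control 52 (2007) 1391–1403.

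[7] A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd Edition, Springer, New York, 1998.

[8] P. Dupuis, H.J. Kushner, Minimizing escape probabilities: a large deviations approach, SIAM J. Control Optim. 27 (1989) 432–445.

[9] W.H. Fleming, C.-P. Tsai, Optimal exit probabilities and differential games, Appl. Math. Optim. 7 (1981) 253–282.

[10] P. Karmakar, S. Bhatnagar, Dynamics of stochastic approximation with iterate-dependent Markov noise under verifiable conditions in compact state space with the stability of iterates not ensured, arXiv:1601.02217.

[11] S. Khodadadian, Stochastic tracking of drifting affine fixed points, arXiv:2610.25699.

[12] V.R. Konda, J.N. Tsitsiklis, Linear stochastic approximation driven by slowly varying Markov chains, Systems Control Lett. 50 (2003) 95–102.

[13] N.N. Krasovskii, A.I. Subbotin, Game-Theoretical Control Problems, Springer, New York, 1988.

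[14] H. Kwakernaak, R. Sivan, Linear Optimal Control Systems, Wiley, New York, 1972.

[15] V. Mahadevan, C. Chen, S.D. Liu, S. Zhang, Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning, arXiv:2605.31172.

[16] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990) 698–712.

[17] O. Raimond, P. Tarrès, Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes, arXiv:2311.02978.

[18] V.I. Utkin, Sliding Modes in Control and Optimization, Springer, Berlin, 1992.

[19] J.C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, IEEE Trans. Automat. Control 16 (1971) 621–634.
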